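\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\REV}{\textnormal{\textsc{Rev}}}
\newcommand{\SREV}{\textnormal{\textsc{SRev}}}
\newcommand{\BREV}{\textnormal{\textsc{BRev}}}
\newcommand{\SINGLE}{\mathrm{SINGLE}}
\newcommand{\CORE}{\mathrm{CORE}}
\newcommand{\TAIL}{\mathrm{TAIL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\feas}{\mathcal{C}}
\newcommand{\Rsm}{R_{\mathrm{sm}}}

\title{Simple Mechanisms for a Buyer with Complements:\\ The Approximation Ratio Is Between $d+1$ and $d+4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a seller facing one buyer whose valuation is built from independent, finitely supported values for the hyperedges of a hypergraph on the items, subject to an arbitrary downward-closed constraint. For hypergraphs of maximum degree $d$, Eden et al.\ showed that the worst-case ratio between the optimal revenue and the better of selling separately and bundling is between $d/4$ and $4d+16$. We show that it is between $d+1$ and $d+4$. More precisely, $\REV\le d\cdot\SREV+4\cdot\BREV$, and the coefficient $d$ cannot be lowered whatever constant multiplies $\BREV$.

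For the larger class of valuations that are subadditive over independent hyperedges, we prove a ratio of $d+13$. In both models, the worst-case ratio on each fixed hypergraph is within an additive $13$ of the ratio for single-minded buyers on that hypergraph. When hyperedges have at most two items, this ratio is the hypergraph's maximum density up to lower-order terms. In particular, it is bounded on planar graphs of any degree.
\end{abstract}

\section{Introduction}

A seller with several items and one buyer has two familiar options. He can post a price for each item, earning at best $\SREV$, or one price for the grand bundle, earning at best $\BREV$. The optimal revenue $\REV$ may require a complicated menu of lotteries. Nevertheless, when items are independent, the better of the two simple options earns a constant fraction of $\REV$ from an additive buyer~\cite{BILW}, and even from a subadditive one~\cite{RW}.

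\paragraph{Buyers with Complements.}
Eden, Feldman, Friedler, Talgam-Cohen and Weinberg~\cite{EFFTW} extended this theory to complements. Their buyer has independent values for a collection of activities. Each activity needs a set of items, called a hyperedge, and a downward-closed constraint limits which items she can use together. If no item lies in more than $d$ hyperedges, they bound $\REV/\max\{\SREV,\BREV\}$ by $4d+16$, and they give a lower bound of $d/4$.\footnote{Their upper bound is stated for a conservative proxy $\SREV^*$. Their pricing argument concerns the bundle that the buyer actually chooses, and we read the theorem as one about $\SREV$. Appendix~\ref{app:proxy} shows that this reading is necessary. Our bounds hold under every tie-breaking rule.}

These bounds are a factor of $16$ apart for large $d$. They also leave open whether substitutes raise the cost of each additional degree of complementarity, and which hypergraphs of degree $d$ are actually hard.

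\paragraph{Main Result.}
We determine the ratio up to an additive $3$. In the model of~\cite{EFFTW}, which has finite supports, Theorem~\ref{thm:main} gives
\[
\REV\le d\cdot\SREV+4\cdot\BREV .
\]
Proposition~\ref{prop:trees} shows that the worst-case ratio is at least $d+1$, even without substitutes, and that the coefficient of $\SREV$ is exactly optimal. Substitutes therefore affect only the additive constant.

Our second result (Theorem~\ref{thm:every}) allows any valuation that is subadditive over independent hyperedges. This class contains the models of both~\cite{EFFTW} and~\cite{RW}. Here the ratio is at most $d+13$. Moreover, on every fixed hypergraph, single-minded buyers are the worst case up to an additive $13$. For hyperedges of size at most two, this gives a ratio between $\delta$ and $\delta+\ln(1+\delta)+O(1)$, where $\delta$ is the maximum density (Corollary~\ref{cor:pairs}).

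\paragraph{Our Techniques.}
A buyer who can afford a hyperedge may still prefer a substitute, so the seller has to leave her some surplus. Eden et al.\ halve the price, and then allow for losing half of the sales. The resulting factor of $4$ is multiplied by $d$.

We use a discount that grows sublinearly. In units of $\BREV$, a target price $t$ is lowered by $\sqrt t$. The loss per intended sale is then $2\sqrt t-1$. Since the value of the grand bundle has tail at most $1/t$, these losses can be charged to bundling, and none is multiplied by $d$. We build this discount into the revenue benchmark. A similar discount, applied to the whole optimal menu, yields the reduction to single-minded buyers.

The lower bound uses nested hyperedges arranged in a wide tree of depth $d$. A menu collects the value of all $d$ levels. Item prices collect essentially one level, because charging many children of a node makes the node itself unaffordable.

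\subsection{Related Work}

\paragraph{Simple Mechanisms without Complements.}
For an additive buyer, the factor $6$ of~\cite{BILW} was improved to $5.2$ in~\cite{MS} and to $3$ in~\cite{GH}. Huang~\cite{Huang} proves $\REV\le\SREV+\frac{\pi^2}{6}\BREV$, and raises Rubinstein's lower bound~\cite{Rub} from $2$ to $2.11$. A factor of $3$ is known for a unit-demand buyer~\cite{JL}. In these special cases of $d=1$, those bounds are stronger than ours.

For constrained-additive and subadditive buyers, the best factors we know of are $11$ and $40$, due to Cai and Zhao~\cite{CZ}. At $d=1$ our theorems improve these to $5$ and $14$.\footnote{The item pricing of~\cite{CZ} lets the buyer take at most one item. When all hyperedges are singletons, Observation~\ref{obs:sale}, and hence both of our bounds, also hold under this rule.}

\paragraph{Pricing with Complements.}
The closest work is~\cite{EFFTW}, whose model and hyperedge partition we use. Without substitutes, one can apply Huang's theorem with the hyperedges as items and then use that partition, obtaining $\REV\le d\cdot\SREV+\frac{\pi^2}{6}\BREV$. This argument fails with substitutes, since dropping the constraint can raise $\BREV$ by an unbounded factor. Cai, Devanur, Goldner and McAfee~\cite{CDGM} study a different model, with proportional complementarities. Chawla, Deep, Koutris and Teng~\cite{CDKT} use nested bundles to prove a logarithmic gap for item and uniform bundle pricing with single-minded buyers.

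\paragraph{Tools.}
Our benchmark is a variant of the favorite-item bound of Cai, Devanur and Weinberg~\cite{CDW}, with a smooth version of the core--tail split of Li and Yao~\cite{LY}. Making a menu robust by discounting prices by a fixed fraction is an idea usually credited to Nisan (see~\cite{CHK,RW}); we make the discount concave. Our probabilistic lemmas adapt arguments of Marton~\cite{Marton} and Hoffmann-J{\o}rgensen~\cite{HJ}.

\subsection{Discussion and Future Work}
The exact additive constant remains open, as it does for an additive buyer. Without substitutes, the ratio is now known to lie in $[d+1,\,d+\pi^2/6]$. Our lower bound uses large hyperedges, whereas for pairs the worst case is $d/2+O(\log d)$. It would be interesting to find the leading coefficient for each fixed hyperedge size.

\section{Preliminaries}

\paragraph{Complements and Substitutes.}
Let $M$ be a finite set of items and $H$ a nonempty family of nonempty subsets of $M$, called hyperedges. The \emph{degree} $d$ of $H$ is the largest number of hyperedges containing one item. A \emph{constrained distribution on $H$} is given by a fixed downward-closed family $\feas\supseteq H$ and independent values $w_T\ge0$ for $T\in H$. The valuation is
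\[
v(S)=\max_{U\subseteq S,\ U\in\feas}\ \sum_{T\subseteq U}w_T .
\]
This is the model of~\cite{EFFTW}. It has \emph{no substitutes} if $\feas=2^M$. Sums over $T$ always range over $H$, and all type distributions have finite support.

\paragraph{Subadditivity over Hyperedges.}
More generally, give each hyperedge an independent signal. For $A\subseteq H$, let $F(A)$ depend only on the signals of the hyperedges in $A$. Suppose that $F$ is always monotone and subadditive, with $F(\emptyset)=0$. We then call the distribution of $v(S)=F(\{T:T\subseteq S\})$ \emph{subadditive over independent hyperedges}. Constrained distributions are the special case $F(A)=\max_{U\in\feas}\sum_{T\in A,\,T\subseteq U}w_T$.

In both models, write $w_T=F(\{T\})$, $V=F(H)=v(M)$ and $V_{-T}=F(H\setminus\{T\})$. Then $V_{-T}\le V$, and $V_{-T}$ is independent of $w_T$. Also,
\begin{equation}\label{eq:sandwich}
w_T\le v(S)\le w_T+V_{-T}\ \text{ if }T\subseteq S,
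\qquad v(S)\le V_{-T}\ \text{ if }T\not\subseteq S .
\end{equation}
The \emph{favorite} hyperedge $T^*$ maximizes $w_T$, with ties broken in a fixed order.

\paragraph{Mechanisms.}
A mechanism is a menu of priced lotteries over bundles that includes the empty bundle at price $0$. The buyer picks an option of maximum expected utility, and $\REV$ is the largest expected payment, with ties broken for the seller. Prices may be assumed nonnegative. If some are negative, raise all prices equally until the lowest is $0$, and add back the empty option; all choices remain optimal.

We have $\BREV=\max_t t\Pr[V\ge t]$. For item prices $p\ge0$, the buyer picks $S$ maximizing $v(S)-p(S)$, where $p(S)=\sum_{i\in S}p_i$. The supremum of the expected payment is $\SREV$. It does not depend on tie-breaking: if $S$ is optimal at prices $p$ and $S'$ is optimal at $(1-\varepsilon)p$, adding the two optimality conditions gives $p(S')\ge p(S)$. The following is immediate from~\eqref{eq:sandwich}.

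\begin{observation}\label{obs:sale}
If $w_T-p(T)>V_{-T}$, then every utility-maximizing bundle contains $T$.
\end{observation}

\paragraph{Normalization.}
If $\BREV=0$ then $v\equiv0$. In proving upper bounds, we therefore rescale so that $\BREV=1$. This gives
\begin{equation}\label{eq:tail}
\Pr[V\ge t]\le 1/t\qquad\text{for all }t>0 .
\end{equation}

\paragraph{Irredundant Families.}
A family $A\subseteq H$ is \emph{irredundant} if each $T\in A$ has a \emph{private item}, which lies in no other member of $A$. Let $\kappa=\kappa(H)$ be the least real number such that some random irredundant family contains each $T\in H$ with probability at least $1/\kappa$.

\begin{lemma}[\cite{EFFTW}]\label{lem:partition}
$H$ can be partitioned into at most $d$ irredundant families. Hence $\kappa\le d$.
\end{lemma}
\begin{proof}
An inclusion-minimal subfamily with the same union as $H$ is irredundant. Removing it lowers the degree of every covered item, so nothing remains after $d$ rounds. For the second claim, pick a part uniformly at random.
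\end{proof}

\section{Our Benchmark and Main Theorem Statement}\label{sec:benchmark}

Sections~\ref{sec:benchmark}--\ref{sec:core} concern a constrained distribution with $\BREV=1$. Split each value as $t=g(t)+h(t)$, where
\[
g(t)=\begin{cases}t&t\le1,\\ 2\sqrt t-1&t>1,\end{cases}
\qquad
h(t)=\begin{cases}0&t\le1,\\ (\sqrt t-1)^2&t>1.\end{cases}
\]
Both functions are nonnegative and nondecreasing on $[0,\infty)$. For $z\in\mathbb R_{\ge0}^H$ let $f(z)=\max_{U\in\feas}\sum_{T\subseteq U}z_T$, so that $V=f(w)$. Scalar functions act on vectors coordinatewise. Finally, let $r_T=\max_{t\ge1}h(t)\Pr[w_T\ge t]$.

\begin{lemma}\label{lem:benchmark}
\[
\REV\le\underbrace{\sum_T r_T}_{\SINGLE}
+\underbrace{\E\big[f(g(w))\big]}_{\CORE}
+\underbrace{\E\Big[\sum_{T\ne T^*}h(w_T)\Big]}_{\TAIL}.
\]
\end{lemma}
\begin{proof}
Fix a mechanism, and let $u(w)\ge0$ be the utility of type $w$. After receiving a bundle, this type uses a best subset $U\in\feas$ of it. Let $x_T(w)=\Pr[T\subseteq U]$. Any type $w'$ can choose the same option and use the same subsets, so
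\begin{equation}\label{eq:ic}
u(w')\ge u(w)+\sum_T x_T(w)(w'_T-w_T).
\end{equation}
The payment of type $w$ is
\[
\sum_Tx_T(w)w_T-u(w)\le f(g(w))+\sum_{T\ne T^*}h(w_T)+y(w),
\]
where $y(w)=x_{T^*}(w)h(w_{T^*})-u(w)$. It suffices to prove $\E[y(w)\ind[T^*=T]\mid w_{-T}]\le r_T$ for each $T$.

Fix $T$ and the other values $w_{-T}$. The values $t_1<\dots<t_n$ of $w_T$ that make $T$ the favorite form an upper segment of its support. Write $x_j,u_j,y_j$ for $x_T,u,y$ at $w_T=t_j$, and set $x_0=0$. Using~\eqref{eq:ic} in both directions gives $x_0\le x_1\le\dots\le x_n\le1$. Since $g$ is nondecreasing, for $j\ge2$ it also gives
\[
u_j-u_{j-1}\ge x_{j-1}(t_j-t_{j-1})\ge x_{j-1}\big(h(t_j)-h(t_{j-1})\big).
\]
Thus $y_j-y_{j-1}\le(x_j-x_{j-1})h(t_j)$. Together with $y_1\le x_1h(t_1)$, this yields
\[
\sum_j\Pr[w_T=t_j]\,y_j\le\sum_j(x_j-x_{j-1})\,h(t_j)\Pr[w_T\ge t_j]\le r_T.\qedhere
\]
\end{proof}

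Section~\ref{sec:single} charges $\SINGLE$ to selling separately, and Section~\ref{sec:core} charges the other two terms to bundling. Together they prove our main theorem.

\begin{theorem}\label{thm:main}
For every constrained distribution on a hypergraph $H$ of degree $d$,
\[
\REV\le\kappa(H)\,\SREV+4\,\BREV\le d\,\SREV+4\,\BREV\le(d+4)\max\{\SREV,\BREV\}.
\]
\end{theorem}

\section{Bounding SINGLE}\label{sec:single}

The function $h$ measures what survives of a target price after protecting the sale against substitutes. This step therefore loses nothing beyond the factor $\kappa$.

\begin{proposition}\label{prop:single}
$\SINGLE\le\kappa\cdot\SREV$.
\end{proposition}
\begin{proof}
Let $A$ be irredundant. For $T\in A$, let $t_T\ge1$ attain $r_T$, and price one private item of $T$ at $t_T-\sqrt{t_T}$. Make all remaining items free. Then $p(T)=t_T-\sqrt{t_T}$ for every $T\in A$.

By Observation~\ref{obs:sale}, the priced item of $T$ sells whenever $w_T\ge t_T$ and $V_{-T}<\sqrt{t_T}$. These events are independent, and by~\eqref{eq:tail} the second has probability at least $1-1/\sqrt{t_T}$. The item therefore earns at least
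\[
(t_T-\sqrt{t_T})(1-1/\sqrt{t_T})\Pr[w_T\ge t_T]=h(t_T)\Pr[w_T\ge t_T]=r_T .
\]
Hence $\SREV\ge\sum_{T\in A}r_T$. Now average over the random family that defines $\kappa$.
\end{proof}

\section{Bounding CORE and TAIL}\label{sec:core}

For $t>1$, let $N(t)$ be the number of hyperedges with $w_T>t$. Put $\Lambda(t)=-\ln(1-1/t)=\sum_{k\ge1}t^{-k}/k$.

\begin{lemma}\label{lem:count}
For $t>1$, $\E[N(t)]\le\Lambda(t)$ and $\E[(N(t)-1)^+]\le\Lambda(t)-1/t$.
\end{lemma}
\begin{proof}
Let $q=\Pr[N(t)\ge1]$, which is at most $1/t$ by~\eqref{eq:tail}. By independence,
\[
\E[N(t)]\le-\sum_T\ln\big(1-\Pr[w_T>t]\big)=-\ln(1-q).
\]
Also $\E[(N(t)-1)^+]=\E[N(t)]-q$. Both $-\ln(1-q)$ and $-\ln(1-q)-q$ increase with $q$.
\end{proof}

\paragraph{Bounding TAIL.}
This term is small because two large values rarely occur together.

\begin{proposition}\label{prop:tail}
$\TAIL\le3-4\ln2<0.228$.
\end{proposition}
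\begin{proof}
We have $\sum_{T\ne T^*}h(w_T)=\int_1^\infty h'(t)(N(t)-1)^+\,dt$. By Lemma~\ref{lem:count},
\[
\TAIL\le\int_1^\infty(1-t^{-1/2})\sum_{k\ge2}\frac{t^{-k}}k\,dt
=\sum_{k\ge2}\Big(\frac1{k(k-1)}-\frac2{k(2k-1)}\Big)=3-4\ln2.\qedhere
\]
\end{proof}

\paragraph{Bounding CORE.}
Our core is unbounded, so we need a lower-tail inequality that does not truncate the values. The next lemma is related to inequalities in~\cite{BLM,Samson}. We prove it with Marton's coupling~\cite{Marton}.

\begin{lemma}\label{lem:laplace}
If $z$ has independent, nonnegative, finitely supported coordinates, then
\[
\E[f(1-e^{-z})]\le-\ln\E[e^{-f(z)}].
\]
\end{lemma}
\begin{proof}
Let $P=\prod_TP_T$ be the law of $z$, and let $Q$ be the law proportional to $e^{-f}P$. By the definition of relative entropy,
\begin{equation}\label{eq:gibbs}
-\ln\E[e^{-f(z)}]=\E_Q[f]+\mathrm{KL}(Q\|P).
\end{equation}
Order the hyperedges. Draw $z\sim P$, and build $z'$ one coordinate at a time, as follows. Let $Q_T$ be the law of coordinate $T$ under $Q$, conditioned on the earlier coordinates being $z'_{<T}$. Let $\rho_T=Q_T(z_T)/P_T(z_T)$. With probability $\min\{1,\rho_T\}$, set $z'_T=z_T$. Otherwise draw $z'_T$ from the law proportional to $(Q_T-P_T)^+$.

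The coordinate $z_T$ is independent of $z'_{<T}$. Hence $z'_T$ has law $Q_T$ given $z'_{<T}$, and $z'\sim Q$. For the same reason, the chain rule gives
\[
\mathrm{KL}(Q\|P)=\sum_T\E[\eta(\rho_T)],\qquad\text{where }\eta(\rho)=\rho\ln\rho-\rho+1\ge0 .
\]
Let $U=U(z)\in\feas$ attain $f(1-e^{-z})$. Then $f(z')\ge\sum_{T\subseteq U}z'_T$, and $\E[z'_T\mid z,z'_{<T}]\ge z_T\min\{1,\rho_T\}$. So the right side of~\eqref{eq:gibbs} is at least
\[
\E\Big[\sum_{T\subseteq U}\big(z_T\min\{1,\rho_T\}+\eta(\rho_T)\big)\Big].
\]
It remains to check that $t\min\{1,\rho\}+\eta(\rho)\ge1-e^{-t}$ for $t\ge0$. For $\rho\ge1$, the left side is at least $t$. For $\rho\le1$, it is minimized at $\rho=e^{-t}$, where equality holds.
\end{proof}

\begin{proposition}\label{prop:core}
$\CORE<3.766$.
\end{proposition}
\begin{proof}
Let $g_1(t)=7.6\,(1-e^{-t/7})$. We first check that $g\le g_1$ on $[0,14]$. The concave function $g$ lies below its tangent $t/s+s-1$ for each $s\ge1$. Use the tangents with $s=1,\ 1.15,\ 1.5,\ 3.4$ on the four consecutive intervals between the following points. They join into a polygonal upper bound for $g$.
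\[
\begin{array}{c|ccccc}
t&0&1.15&1.725&5.1&14\\\hline
\text{polygon (rounded up)}&0&1.15&1.65&3.9&6.518\\
g_1(t)\text{ (rounded down)}&0&1.151&1.659&3.932&6.571
\end{array}
\]
Since $g_1$ is concave and is at least the polygon at each vertex, it is at least the polygon throughout.

For $t\ge14$, the difference $g'(t)-g_1'(t)=t^{-1/2}-\frac{7.6}7e^{-t/7}$ is positive, because $\sqrt t\,e^{-t/7}$ decreases there and starts below $0.51$. Put $g_2(t)=\int_{14}^{\max\{t,14\}}(g'-g_1')$. Then $g\le g_1+g_2$ everywhere, so
\[
\CORE\le\E[f(g_1(w))]+\sum_T\E[g_2(w_T)].
\]

For the first term, \eqref{eq:tail} says that $V$ is stochastically dominated by the law with density $t^{-2}$ on $[1,\infty)$. Let $\lambda=1/7$, and let $\gamma$ be Euler's constant. The series for the exponential integral~\cite[5.1.12]{AS} gives
\[
\E[e^{-\lambda V}]\ge\int_1^\infty\frac{e^{-\lambda t}}{t^2}\,dt
=1+\lambda(\ln\lambda+\gamma-1)-\sum_{k\ge2}\frac{(-\lambda)^k}{(k-1)\,k!}>0.6514>e^{-0.429}.
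\]
Here it is enough to keep the term $k=2$, since the later terms contribute a positive amount. Lemma~\ref{lem:laplace} with $z=w/7$ now gives $\E[f(g_1(w))]\le7.6\cdot0.429<3.261$.

For the second term, $t\Lambda(t)$ is decreasing and $14\Lambda(14)<1.038$. Jensen's inequality gives
\[
\int_{14}^\infty \frac{e^{-t/7}}{t}\,dt=e^{-2}\int_0^\infty\frac{e^{-s}}{2+s}\,ds\ge \frac{e^{-2}}3 .
\]
Hence, by Lemma~\ref{lem:count},
\[
\sum_T\E[g_2(w_T)]=\int_{14}^\infty g_2'(t)\,\E[N(t)]\,dt
\le1.038\Big(\frac2{\sqrt{14}}-\frac{7.6}{21e^2}\Big)<0.505.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\BREV=1$, Lemma~\ref{lem:benchmark} and Propositions~\ref{prop:single}, \ref{prop:tail} and~\ref{prop:core} give $\REV\le\kappa\,\SREV+3.994$. Lemma~\ref{lem:partition} gives $\kappa\le d$.
\end{proof}

\section{Bounding the Ratio on Every Hypergraph}

A \emph{single-minded population on $H$} is an arbitrary finitely supported distribution over pairs $(T,b)$ with $T\in H$ and $b\ge0$. The pair stands for the valuation $b\cdot\ind[T\subseteq S]$. Let $\Rsm(H)$ be the supremum of $\REV/\max\{\SREV,\BREV\}$ over such populations with $\BREV>0$. Let $R(H)$ be the same supremum over distributions that are subadditive over independent hyperedges of $H$.

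\begin{theorem}\label{thm:every}
Let $H$ have degree $d$.
\begin{enumerate}
\item Every distribution that is subadditive over independent hyperedges of $H$ satisfies
\[
\REV\le\kappa(H)\,\SREV+13\,\BREV\le(d+13)\max\{\SREV,\BREV\}.
\]
\item $\Rsm(H)\le R(H)\le\Rsm(H)+13$. This remains true if $R(H)$ is defined using only constrained distributions, or only those with no substitutes.
\end{enumerate}
\end{theorem}

The upper bounds come from one reduction. Let $D$ be subadditive over independent hyperedges. Let $Y=V_{-T^*}$ be the value of everything except the favorite. Let $\hat D$ be the single-minded population given by the pair $(T^*,(w_{T^*}-Y)^+)$, and let $\hat v$ be the corresponding valuation. By~\eqref{eq:sandwich},
\begin{equation}\label{eq:close}
0\le v(S)-\hat v(S)\le2Y\qquad\text{for all }S .
\end{equation}

\begin{proposition}\label{prop:reduction}
$\SREV(\hat D)\le\SREV(D)$, $\BREV(\hat D)\le\BREV(D)$, and
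\[
\REV(D)\le\REV(\hat D)+13\,\BREV(D).
\]
\end{proposition}

Normalize $\BREV(D)=1$. We first show that $Y$ has a lighter tail than $V$, by a stopping argument in the style of~\cite{HJ}.

\begin{lemma}\label{lem:second}
$\Pr[Y>3t]\le1/t^2$ for all $t>0$.
\end{lemma}
\begin{proof}
Number the hyperedges. Write $F_{<j}$, $F_{\le j}$ and $F_{>j}$ for the value of $F$ on the corresponding ranges. Suppose $Y>3t$, and let $j$ be the first index with $F_{\le j}>t$. We claim that $F_{>j}>t$.

If $w_j\le t$, this follows from $3t<V\le F_{<j}+w_j+F_{>j}$. If $w_j>t$, the favorite has value above $t$, so it does not come before $j$. If it comes after $j$, the claim follows from monotonicity. If it is $j$, the claim follows from $Y\le F_{<j}+F_{>j}$.

The event that $j$ is the first index with $F_{\le j}>t$ is independent of $F_{>j}$, and $\Pr[F_{>j}>t]\le1/t$ by~\eqref{eq:tail}. Summing over $j$ gives $\Pr[Y>3t]\le\Pr[V>t]/t\le1/t^2$.
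\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Fix item prices and break ties against the seller. The buyer $\hat v$ pays $p(T^*)$ if $p(T^*)<w_{T^*}-Y$, and nothing otherwise. In the first case $v$ pays at least as much, by Observation~\ref{obs:sale}. This proves the first inequality. The second follows from $\hat v\le v$.

For the third, define the discount $\psi(\pi)=\int_0^\pi\min\{1,t^{-1/6}\}\,dt$. Take an optimal menu for $D$, and replace each price $\pi$ by $\pi-\psi(\pi)$. The new price is nonnegative and nondecreasing in $\pi$. Suppose $v$ chooses lottery $X$ from the old menu and $\hat v$ chooses $X'$ from the new one. Let $\pi$ and $\pi'$ be the old prices of these options. Then
\[
v(X)-\pi\ge v(X')-\pi',\qquad
\hat v(X')-\pi'+\psi(\pi')\ge\hat v(X)-\pi+\psi(\pi).
\]
Adding these and using~\eqref{eq:close} gives $\psi(\pi)-\psi(\pi')\le2Y$. If $\pi'<\pi$, it follows that
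\[
\big(\pi-\psi(\pi)\big)-\big(\pi'-\psi(\pi')\big)
=\int_{\pi'}^{\pi}(t^{1/6}-1)^+\psi'(t)\,dt\le2Y(\pi^{1/6}-1)^+ .
\]
If $\pi'\ge\pi$, the left side is nonpositive, so the final bound still holds. Since $\pi\le V$, we obtain
\[
\REV(D)-\REV(\hat D)\le\E[\psi(V)]+2\,\E[Y(V^{1/6}-1)^+].
\]
By~\eqref{eq:tail}, $\E[\psi(V)]\le1+\int_1^\infty t^{-7/6}\,dt=7$. By~\eqref{eq:tail} and Lemma~\ref{lem:second}, the decreasing rearrangements of $V$ and $Y$ at $q\in(0,1)$ are at most $1/q$ and $3/\sqrt q$. The Hardy--Littlewood rearrangement inequality then gives
\[
\E[Y(V^{1/6}-1)^+]\le\int_0^13q^{-1/2}(q^{-1/6}-1)\,dq=3 .
\]
The total loss is at most $7+2\cdot3=13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Let $\hat r_T=\max_{\pi}\pi\Pr[T^*=T,\ w_{T^*}-Y\ge\pi]$. The types of $\hat D$ that want $T$ form a single-parameter problem, so no mechanism collects more than $\hat r_T$ from them~\cite{Myerson}. For an irredundant family $A$, posting the maximizing prices on private items earns at least $\sum_{T\in A}\hat r_T$ from $\hat D$. Hence $\REV(\hat D)\le\sum_T\hat r_T\le\kappa\,\SREV(\hat D)$, and Proposition~\ref{prop:reduction} gives part~1.

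The upper bound in part~2 follows from the same proposition and the definition of $\Rsm(H)$. The lower bound is proved in Proposition~\ref{prop:sm}.
\end{proof}

\subsection{Pairwise Complements}

The \emph{maximum density} of $H$ is $\delta(H)=\max_{\emptyset\ne A\subseteq H}|A|/|\bigcup_{T\in A}T|$.

\begin{corollary}\label{cor:pairs}
If every hyperedge of $H$ has at most two items and $\delta=\delta(H)$, then
\[
\delta\le R(H)\le\delta+\ln(1+\delta)+O(1).
\]
\end{corollary}

For a planar graph together with all singletons, $\delta\le4$. For degree $d$ we have $\delta\le(d+1)/2$, with equality for the complete graph on $d$ items together with its singletons. So the worst case over pairwise complements of degree $d$ is $d/2+O(\log d)$.

\begin{proof}
The lower bound is Proposition~\ref{prop:sm}. For the upper bound we estimate $\kappa$ using a random set of free items, an idea familiar from star arboricity~\cite{AA} and from pricing~\cite{BB,CDGM}.

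Let $a=\lceil\delta\rceil$. By Hall's theorem, we can assign each hyperedge to one of its items, its \emph{owner}, so that no item owns more than $a$ hyperedges. Give each item exactly $a$ distinct \emph{partners}: the other item of each pair it owns, a new dummy for its singleton if it owns one, and further dummies as padding.

Mark each item and dummy free independently with probability $x$. Each non-free item that has a free partner picks one uniformly, and selects the corresponding hyperedge if there is one. The owner of a selected hyperedge is private to it, since every other selected hyperedge consists of a different owner and possibly a free item. By symmetry among partners, each hyperedge is selected with probability $(1-x)(1-(1-x)^a)/a$.

For $a=1$, take $x=1/2$ to get $\kappa\le4$. For $a\ge2$, take $x=(\ln a)/a$ to get
\[
\kappa\le\frac a{(1-(\ln a)/a)(1-1/a)}=a+\ln a+O(1).
\]
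Now apply part~1 of Theorem~\ref{thm:every}.
\end{proof}

\section{Lower Bounds}

\begin{proposition}\label{prop:trees}
For all integers $d,k\ge1$ and every $\varepsilon>0$, there is a constrained distribution with no substitutes, on a hypergraph of degree $d$, such that
\[
\REV\ge kd+1-\varepsilon,\qquad\SREV\le k+\varepsilon,\qquad\BREV\le1+\varepsilon .
\]
\end{proposition}

Taking $k=1$ shows that the worst-case ratio is at least $d+1$. Letting $k\to\infty$ shows that if $\REV\le\alpha\,\SREV+\beta\,\BREV$ holds for all instances of degree $d$, then $\alpha\ge d$, even if $\beta$ depends on $d$.

\begin{proof}
The instance has two blocks on disjoint items. As in Rubinstein's additive example~\cite{Rub}, one has low values and suits bundling, while the other has rare high values.

\emph{The low block.} Let $Z_1,\dots,Z_n$ be independent, with values in $\{1,\dots,K\}$ and $\Pr[Z_i\ge j]=1/j$. Let $\mu=\E[Z_i]=\sum_{j\le K}1/j$. Take $n$ singleton hyperedges with values $Z_i/(n\mu)$. Their total $G$ has mean $1$ and is at most $K$. Item prices earn at most $1/\mu$ from this block. Fix $K$ with $1/\mu\le\varepsilon/2$. By the law of large numbers, we can then fix $n$ so that selling the block as one bundle earns at least $1-\varepsilon/2$.

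\emph{The high block.} Let $L$ be a large integer; $o(1)$ refers to $L\to\infty$. For each $i=0,\dots,k-1$, take a complete $L^2$-ary tree with $d$ levels. Its leaves form level $1$ and are new items. Each node is a hyperedge consisting of the leaves below it, so each of these items has degree $d$. Level $j$ has $n_j=L^{2(d-j)}$ nodes. A node $T$ at level $j$ of tree $i$ has value $b_T=L^{id+j}$ with probability $1/(n_jb_T)$, in which case we call it \emph{active}. Otherwise its value is $0$.

Let $W$ be the total value of the active nodes. Each level of each tree contributes $1$ to $\E[W]$, so $\E[W]=kd$. Some node is active with probability at most $\sum_{\ell\ge1}L^{-\ell}\le2/L$. Let $\mathcal E$ be the event that at least two nodes are active. By independence,
\begin{equation}\label{eq:multi}
\E[(G+W)\ind_{\mathcal E}]\le(1+kd)\cdot2/L=o(1).
\end{equation}
Values add across the two blocks. We may therefore offer a separate menu for each, and the revenue of an item pricing is the sum of its revenues on the two.

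\emph{Optimal revenue.} In the high block, let the buyer choose at most one node $T$, at price $b_T$. If $T$ is the only active node, the only other options of positive value are its ancestors, which cost more. She therefore buys $T$. By~\eqref{eq:multi}, this menu earns at least $kd-o(1)$. Adding the low block gives $\REV\ge kd+1-\varepsilon/2-o(1)$.

\emph{Selling separately.} Fix item prices $p$, and let $y_T=(p(T)/b_T)\,\ind[p(T)\le b_T]$. In the high block, the buyer pays nothing if no node is active, and at most $b_Ty_T$ if only $T$ is active. By~\eqref{eq:multi}, the revenue from this block is at most $o(1)$ plus, for each tree,
\[
\sum_{j=1}^d\frac1{n_j}\sum_{T\text{ at level }j}y_T .
\]
This is the expected sum of $y$ along a uniformly random path from the root to a leaf.

Condition on the first node $T$ of the path with $p(T)\le b_T$; if there is none, the sum is $0$. Earlier nodes contribute nothing. The node $s$ levels below $T$ is uniform among $L^{2s}$ nodes that partition $T$, so its expected price is at most $b_TL^{-2s}$. Its value when active is $b_TL^{-s}$, so its expected contribution is at most $L^{-s}$. Each tree thus contributes at most $\sum_{s\ge0}L^{-s}=1+o(1)$. Hence $\SREV\le k+\varepsilon/2+o(1)$.

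\emph{Bundling.} By Markov's inequality, a price $\pi\le K$ earns at most $\pi\Pr[G\ge\pi]+2K/L\le1+o(1)$. For $\pi>K$, sales on $\mathcal E$ earn $o(1)$ by~\eqref{eq:multi}. Any other sale needs an active node whose value $L^\ell$ satisfies $L^\ell+K\ge\pi$. For the least such $\ell\ge1$, these sales earn at most
\[
(L^\ell+K)\sum_{\ell'\ge\ell}L^{-\ell'}\le\Big(1+\frac KL\Big)\frac L{L-1}=1+o(1).
\]
All error terms are uniform in the prices, so a large enough $L$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:sm}
For every $H$, $\delta(H)\le\Rsm(H)\le R(H)$. The second inequality holds even if $R(H)$ is restricted to constrained distributions with no substitutes.
\end{proposition}
\begin{proof}
The first inequality adapts the geometric construction of~\cite{EFFTW}. List a family $A\subseteq H$ as $T_1,\dots,T_n$, in order of nondecreasing size. For $L\ge2$, give type $(T_j,L^j)$ probability $L^{-j}$, and put the remaining mass on value $0$. Offer each $T_j$ at price $L^j$. No cheaper option contains $T_j$, so $\REV\ge|A|$.

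Every price $\pi$ satisfies $\pi\Pr[b\ge\pi]\le L/(L-1)$. This bounds $\BREV$, and it also bounds the revenue of each item of $\bigcup_{T\in A}T$ under any item pricing. The other items earn nothing. Now let $L\to\infty$.

For the second inequality, fix a single-minded population $\hat D$ and a small $\theta>0$. Let $D_\theta$ have no substitutes and independent values with $\Pr[w_T=b]=\theta\Pr_{\hat D}[(T,b)]$ for each $b>0$. Two or more values are positive with probability $O(\theta^2)$. Each nonzero single-minded type arises with probability $\theta\Pr_{\hat D}[(T,b)]+O(\theta^2)$.

Values are bounded and the zero valuation pays nothing. So, with ties broken for the seller, every menu with nonnegative prices earns from $D_\theta$ an amount equal to $\theta$ times its revenue from $\hat D$, up to a uniform error $O(\theta^2)$. The same then holds for each of $\REV$, $\SREV$ and $\BREV$. Let $\theta\to0$.
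\end{proof}

\appendix
\section{The Proxy for Selling Separately}\label{app:proxy}

In the arXiv version of~\cite{EFFTW}, $\SREV^*$ counts the price of an item only when some bundle has positive utility and every such bundle contains the item. Under this literal definition, no bound in terms of $d$ is possible.

\begin{proposition}
The ratio $\REV/\max\{\SREV^*,\BREV\}$ is unbounded over constrained distributions of degree $2$ with no substitutes.
\end{proposition}
\begin{proof}
Let $n\ge4$ and $r=n^22^{n+3}$. Take disjoint hyperedges $T_1,\dots,T_n$ with $r$ items each, where $T_j$ has value $2^j$ with probability $2^{-j}$. Each item is also a singleton hyperedge, with value $1/n^2$ with probability $n/r$. All values are otherwise $0$. Let $W$ and $G$ be the total values of the large hyperedges and of the singletons, respectively. Then $\E[W]=n$, $W<2^{n+1}$ and $\E[G]=1$.

Selling each $T_j$ as a separate bundle at price $2^j$ gives $\REV\ge n$. Since $\Pr[G\ge t]\le1/t$ and $\Pr[W\ge t]\le4/t$, we have $\BREV\le10$.

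Fix item prices. The counted revenue is at most the buyer's payment, which is at most $G+W$. Suppose first that at least $r/2$ items cost less than $1/n^2$. If two of them have positive singleton value, no item is counted. By Chebyshev's inequality, the probability that fewer than two do is at most $8/n$, and this event is independent of $W$. The expected counted revenue is then at most $1+8$.

Otherwise, every $T_j$ costs at least $r/(2n^2)\ge2W$. If the buyer purchases no complete $T_j$, she pays at most $G$. If she purchases one, then $G+W\ge2W$, so she pays at most $2G$. Hence $\SREV^*\le9$.
\end{proof}

\end{document}
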